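# The Gradient Cost of Arrivals and Departures in Strongly Monotone Multi-cluster Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how many gradient evaluations per arrival or departure are needed to track the Nash equilibrium (NE) of a multi-cluster game in an open network. The games are strongly monotone with condition number $\kappa$, gradients within a cluster differ by a bounded amount, and each cluster has between $n$ and $2n$ players. Communication is free and is completed between membership changes. For $\kappa\ge4$, $n\gtrsim\kappa^2\ln n$ and every amortized budget $w$ with $\kappa^3/n\lesssim w\lesssim n$, the optimal worst-case expected error is found up to absolute constants. In particular, $\Theta(\kappa\sqrt n)$ evaluations per cluster and per change are necessary and sufficient to keep the error as small as the influence of one player, whereas deterministic algorithms need $\Omega(n)$. If players leave without notice, and who leaves may depend on past evaluations, the optimal error decays successively as $w^{-1/3}$, $w^{-4/3}$ and $w^{-1}$. If departures are announced, or membership is independent of the algorithm, it decays as $w^{-1/2}$ and then $w^{-1}$. A multilevel polling algorithm attains these rates in every dimension, and the lower bounds already hold for scalar strategies.

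*Keywords:* Multi-cluster games, open networks, Nash equilibrium tracking, gradient complexity, lower bounds.

## 1. INTRODUCTION

Multi-cluster games describe organizations whose members cooperate internally while the organizations compete. Each cluster minimizes the average cost of its members, so its gradient is spread over a possibly large population. For a fixed population, the NE can be computed at a linear rate (Meng and Li, 2023).

In open networks (Hendrickx and Martin, 2017; Deplano et al., 2025), the computation never ends, because every arrival or departure moves the solution. Noncooperative games with a changing set of players were studied by Xu et al. (2025) and Liu et al. (2026). Sun et al. (2026) formulated open multi-cluster games, in which strategy updates are interleaved with arrivals and departures, and related the tracking error to the frequencies of these events. Lei et al. (2026) designed a gradient tracker in which departing players hand over their information. In both multi-cluster algorithms, every player evaluates its gradient at every update. Limits imposed by communication are known for open average consensus (Monnoyer de Galland and Hendrickx, 2023). These works do not determine how much computation a membership change requires.

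Finite-sum optimization offers partial answers. Restarting a variance-reduced method (Palaniappan and Bach, 2016; Alacaoglu and Malitsky, 2022) after each change costs at least one pass over the $n$ players. Stochastic gradient methods avoid such passes, but their tracking guarantees decay only as the cube root of the budget (Cutler et al., 2023). The closest work is that of Mavrothalassitis et al. (2024), on strongly convex minimization with arrivals only. They reach objective accuracy $\epsilon$ with $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ evaluations in total, which is about $n^{2/3}$ per arrival for distance $1/n$. For a restricted class of methods, they exclude exponents below $1/4$ in place of $1/3$.

This paper determines the order of the trade-off between computation and accuracy. The setting is that of strongly monotone games with Lipschitz and similar gradients, clusters of comparable size, and free communication between changes. The main contributions are as follows.

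(1) A multilevel polling algorithm is designed. For $\kappa^2\le n$, it tracks the NE to within the influence of one player using $O(\kappa\sqrt n)$ amortized evaluations per cluster and per change. This holds even for unannounced departures chosen with knowledge of the whole past.

(2) Matching lower bounds are proved for all randomized algorithms with unlimited memory. They are tight in $n$, $\kappa$ and the budget $w$ when $\kappa\ge4$, $n\gtrsim\kappa^2\ln n$ and $\kappa^3/n\lesssim w\lesssim n$.

(3) In the same range, the value of a departure notice is determined. For fixed $\kappa$, an error of order $n^{-1/2}$ costs $\Theta(1)$ evaluations per change with notice, and $\Theta(n^{1/8})$ under adaptive departures without notice.

Section 2 formulates the problem. Section 3 gives the algorithm and the upper and lower bounds. Section 4 contains an example, and Section 5 concludes.

*Notations:* Let $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, $col(\cdot)$ stacks vectors, and $P_\Omega$ is the projection onto $\Omega$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants hidden in $\lesssim$ and $\gtrsim$ are also absolute.

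## 2. PROBLEM FORMULATION

Consider $m\ge1$ clusters. The members of cluster $i$ share a strategy $x_i$ in a nonempty closed convex set $\Omega_i\subset\mathbb R^{q_i}$. Let $\Omega=\prod_i\Omega_i$. Player $j$ of cluster $i$ has a private cost $f_{ij}(x_i,x_{-i})$ with partial gradient $g_{ij}=\nabla_if_{ij}$.

At stage $k\ge0$, cluster $i$ has a member set $\mathcal V_i^k$ of size $n_i^k$, which contains a permanent representative. The cluster minimizes the average cost of these members. The pseudo-gradient is

$$F^k=col(F_1^k,\dots,F_m^k),\qquad F_i^k(x)=\frac1{n_i^k}\sum_{j\in\mathcal V_i^k}g_{ij}(x).$$

Suprema over players below include everyone who ever belongs to the cluster.

**Assumption 1.** For $x,y\in\Omega$, $\ \sum_i\sup_j\|g_{ij}(x)-g_{ij}(y)\|^2\le L^2\|x-y\|^2$.

**Assumption 2.** There is $\mu>0$ such that $\langle F^k(x)-F^k(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $k$ and $x,y\in\Omega$.

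The game at stage $k$ then has a unique NE $x^{*,k}$. It is the solution of the variational inequality $\langle F^k(x^{*,k}),x-x^{*,k}\rangle\ge0$, $x\in\Omega$.

**Assumption 3.** For $x\in\Omega$, $\ \sum_i\sup_{j,l}\|g_{ij}(x)-g_{il}(x)\|^2\le M^2$, where $M>0$.

Set $\kappa=L/\mu$ and $B=M/\mu$.

*Remark 1.* Sun et al. (2026) instead bound newcomers' gradients at a baseline NE $x^\circ$. If $\|g_{ij}(x^\circ)\|\le M_0$ for all players, every NE is within $\sqrt mM_0/\mu$ of $x^\circ$. Intersecting each $\Omega_i$ with the ball of this radius around $x_i^\circ$ preserves the equilibria and gives Assumption 3 with $M=2\sqrt mM_0(1+\sqrt m\kappa)$.

**Assumption 4.** At all stages, $3\le n\le n_i^k\le2n$. From one stage to the next, each cluster gains one player, loses one player, or is unchanged.

**Assumption 5.** The inter- and intra-cluster networks are connected, and all evaluations and messages of a stage are completed before the next change.

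Thus the representatives know the current membership and can contact any member. At each stage, an algorithm asks present players for finitely many gradient evaluations and outputs a profile $x^k$, which all players adopt. It learns about the costs only through these evaluations. It may randomize, has unlimited memory, and knows $n,\mu,L,M$.

An *environment* is a possibly random rule that selects the changes and the newcomers' costs, subject to Assumptions 1–4 on every run. Three regimes are considered.

- **(E) Exogenous.** The changes are independent of the algorithm's random choices. No notice is given.
- **(N) Adaptive with notice.** The changes may depend on the entire past. A departing player can still be queried in the stage in which it leaves.
- **(S) Adaptive and silent.** The changes may depend on the entire past. A departing player can no longer be queried.

Let $Q_i^k$ count the evaluations in cluster $i$ up to stage $k$. An algorithm has *budget* $w$ if $\limsup_k\mathbb E[Q_i^k]/k\le w$ for every cluster and every environment of the regime. Its *tracking error* is the supremum over these environments of

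$$\limsup_{k\to\infty}\mathbb E\|x^k-x^{*,k}\|.$$

*Remark 2.* Every player knows when and where it has been queried. Hence (S) is the appropriate regime when nothing is assumed about who leaves. Assumption 5 isolates the cost of computation. The upper bounds use it, while the lower bounds also hold under restricted communication.

## 3. MAIN RESULT

Throughout this section, let $\kappa^2\le n$ and $w\ge\kappa^3/n$. Define

$$z_1=\min\Big\{\sqrt{\tfrac{nw}{\kappa}},\sqrt n\Big\},\qquad z_2=\min\{(nw)^{1/3},\sqrt n\},\qquad \varepsilon_a=\frac{\min\{1,\kappa/w\}}{z_a}\quad(a=1,2).\tag{1}$$

Then $\kappa\le z_2\le z_1\le\sqrt n$, and the two rates are as follows.

| Budget | $\varepsilon_1$: regimes (E), (N) | $\varepsilon_2$: regime (S) |
|---|---|---|
| $\kappa^3/n\le w\le\kappa$ | $\kappa^{1/2}(nw)^{-1/2}$ | $(nw)^{-1/3}$ |
| $\kappa\le w\le\sqrt n$ | $\kappa n^{-1/2}w^{-1}$ | $\kappa n^{-1/3}w^{-4/3}$ |
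| $w\ge\sqrt n$ | $\kappa n^{-1/2}w^{-1}$ | $\kappa n^{-1/2}w^{-1}$ |

Write $(z,\varepsilon)=(z_1,\varepsilon_1)$ in (E) and (N), and $(z,\varepsilon)=(z_2,\varepsilon_2)$ in (S).

The algorithm estimates averages of *families* $h=(h_{ij})$, where $h_{ij}$ is $g_{ij}(y)$ or $g_{ij}(y)-g_{ij}(y')$ for given points $y,y'$. The *spread* of $h$ is $(\sum_i\sup_{j,l}\|h_{ij}-h_{il}\|^2)^{1/2}$. Let $\bar h^k$ stack the cluster averages of $h$ at stage $k$.

A *random selection* $J$ consists of one uniformly chosen current member $J_i$ of each cluster. Put $h_J=col(h_{1J_1},\dots,h_{mJ_m})$. A *poll of size* $s\in[n]$ starts by averaging $h_J$ over $s$ independent random selections. Its estimate $\hat h^k$ is then maintained according to the regime.

- In (S), the estimate is kept unchanged, and the poll is restarted every $\lceil n/\sqrt s\rceil$ stages.
- In (E), the selections are kept up to date and $\hat h^k$ is their average. Independently in each selection, a newcomer replaces the entry of its cluster with probability $1/n_i^k$, and a departed entry is redrawn.
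- In (N), the poll is restarted every $n$ stages. At each other stage, with probability $s/n$, the vector $(n/s)Y$ is added to the estimate. Here $Y_i=0$ if cluster $i$ is unchanged, and otherwise
$$Y_i=\pm\frac{h_{ij}-h_{il}}{\max\{n_i^{k-1},n_i^k\}},\tag{2}$$
where $j$ is the arriving ($+$) or departing ($-$) player and $l$ is uniform in $\mathcal V_i^{k-1}\cap\mathcal V_i^k$.

A *census* evaluates $h_{ij}$ for every member and every later newcomer. It gives $\bar h^k$ exactly.

---

**Algorithm 1** Multilevel polling

**Initialization:** Choose $y^0=x^0\in\Omega$. Set

$$\delta=\varepsilon B,\quad \nu=\frac4{n\varepsilon},\quad H=\Big\lfloor\log_2\frac z\kappa\Big\rfloor,\quad s_\ell=\big\lceil z^22^{-3(H-\ell)/2}\big\rceil,\quad\alpha=\frac{\mu}{2^{12}L^2}.$$

For a step index $t$, write $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$.

**Iteration:** At stage $k\ge1$, update the running polls and census. Then perform the following for $t=\lfloor\nu(k-1)\rfloor,\dots,\lfloor\nu k\rfloor-1$.

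1. For each $0\le\ell<H$ such that $2^\ell$ divides $t$, replace level $\ell$ by a new poll of size $s_\ell$ for the family $g_{ij}(y^{t_\ell})-g_{ij}(y^{t_{\ell+1}})$.
2. If $2^H$ divides $t$, restart level $H$ for the family $g_{ij}(y^{t_H})$. Use a poll of size $s_H$ if $w\le\kappa$, and a census otherwise.
3. Let $v^t$ be the sum of the current estimates of levels $0,\dots,H$.
4. Starting from $u=y^t$, repeat $\lceil2^{15}\kappa^2\rceil$ times, with a fresh random selection $J$ each time,
$$u\leftarrow P_\Omega\big[u-\alpha\big(v^t+g_J(u)-g_J(y^t)\big)\big].$$
5. Obtain $y^{t+1}$ by moving from $y^t$ toward $u$ by the distance $\min\{\delta,\|u-y^t\|\}$.

**Output:** $x^k=y^{\lfloor\nu k\rfloor}$.

---

Each representative polls only its own cluster and exchanges the resulting blocks with the other representatives. The speed limit in step 5 keeps the differences in step 1 small, so that few samples estimate them well.

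Three lemmas precede the upper bound. The first controls the effect of one stage.

**Lemma 1.** Let Assumptions 1–4 hold. A family of spread at most $a$ satisfies $\|\bar h^k-\bar h^{k-1}\|\le a/n$. Moreover, $\|x^{*,k}-x^{*,k-1}\|\le B/n$.

*Proof:* The vector $Y$ in (2) has norm at most $a/n$, and its mean over $l$ is $\bar h^k-\bar h^{k-1}$. This proves the first claim.

Suppose that $x$ and $x'$ solve the variational inequalities for $F$ and $F'$, where $F$ is $\mu$-strongly monotone. Adding the two inequalities gives

$$\mu\|x-x'\|\le\|F(x')-F'(x')\|.\tag{3}$$

The second claim follows because the family $g_{ij}(x')$ has spread at most $M$. ■

The quantity $B/n$ is what we call the influence of one player.

**Lemma 2.** Let Assumptions 4 and 5 hold. Consider a poll of size $s$ for a family of spread at most $a$, whose points are fixed when the poll starts. At each stage of its life,

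$$\big(\mathbb E\|\hat h^k-\bar h^k\|^4\big)^{1/4}\le Ca/\sqrt s.\tag{4}$$

Over $K$ further stages, the expected number of evaluations per cluster is at most $C(s+Ks/n)$ in (E) and (N), and at most $C(s+Ks^{3/2}/n)$ in (S). A census costs at most $C(n+K)$.

*Proof:* For all vectors $U,e$,

$$\|U+e\|^4\le\|U\|^4+4\|U\|^2\langle U,e\rangle+8\|U\|^2\|e\|^2+3\|e\|^4.$$

Consider martingale differences of norm at most $b$ whose conditional second moments are bounded by constants summing to $V$. By the inequality above, the norm of their sum has fourth moment at most

$$8V^2+3b^2V.\tag{5}$$

For an average over $s$ independent random selections, take $b=a/s$ and $V=a^2/s$. This gives (4) at the time of sampling.

In (S), Lemma 1 shows that the true average moves by at most $a/\sqrt s$ before the next restart. There are at most $K\sqrt s/n$ restarts.

In (E), condition on the whole membership sequence. The selections remain independent and uniform at every stage. Each entry changes with probability at most $1/n$ per stage.

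In (N), the correction is drawn after the change has been chosen, so its conditional mean is $\bar h^k-\bar h^{k-1}$. After centering, it has norm at most $2a/s$ and conditional second moment at most $a^2/(sn)$. Fewer than $n$ such terms occur between restarts, so (5) applies with $b=2a/s$ and $V=2a^2/s$. Corrections and restarts cost $Cs/n$ per stage on average.

The cost of a census is immediate. ■

The next lemma shows that each step tends to approach the NE, unless the error is already small.

**Lemma 3.** Let Assumptions 1, 2 and 5 hold, and let step $t$ be performed at stage $k$. Put $\eta_t=\|v^t-F^k(y^t)\|/\mu$. There is a random variable $X_t\in\{-3/5,1\}$, with mean at most $-1/2$ given the history before the inner loop, such that

$$\|y^{t+1}-x^{*,k}\|\le\max\big\{9\eta_t+3\delta,\ \|y^t-x^{*,k}\|+\delta X_t\big\}.\tag{6}$$

*Proof:* Write $y=y^t$ and $x^*=x^{*,k}$. Let $\bar u$ solve the variational inequality for $G(x)=v^t+F^k(x)-F^k(y)$. By (3), $\|\bar u-x^*\|\le\eta_t$.

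The vector $v^t+g_J(u)-g_J(y)-G(\bar u)$ has mean $F^k(u)-F^k(\bar u)$. It is the sum of $g_J(u)-g_J(\bar u)$ and the centered version of $g_J(\bar u)-g_J(y)$. Its second moment is therefore at most $2L^2\|u-\bar u\|^2+2L^2\|y-\bar u\|^2$.

Since $\bar u=P_\Omega[\bar u-\alpha G(\bar u)]$, one inner iteration gives

$$\mathbb E\|u^+-\bar u\|^2\le(1-\alpha\mu)\|u-\bar u\|^2+2^{-11}\alpha\mu\|y-\bar u\|^2.$$

The final iterate thus satisfies

$$\mathbb E\|u-\bar u\|^2\le(e^{-8}+2^{-11})\|y-\bar u\|^2\le2^{-10}\|y-\bar u\|^2.$$

Set $X_t=-3/5$ if $\|u-\bar u\|\le\|y-\bar u\|/8$, and $X_t=1$ otherwise. By Markov's inequality the second case has probability at most $1/16$, so the mean is at most $-1/2$.

Let $D=\|y-x^*\|$. The step has length at most $\delta$, so (6) holds if $X_t=1$ or $D\le9\eta_t+2\delta$. In the remaining case,

$$\|u-x^*\|\le\eta_t+(D+\eta_t)/8\le D/4,$$

and hence $\delta<\|u-y\|\le5D/4$. With $\lambda=\delta/\|u-y\|$, convexity yields

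$$\|y^{t+1}-x^*\|\le(1-\lambda)D+\lambda D/4\le D-3\delta/5.$$

This proves (6). ■

**Theorem 1.** Let Assumptions 1–5 hold, with $\kappa^2\le n$ and $w\ge\kappa^3/n$. In each regime, Algorithm 1 satisfies, for all $k\ge0$ and $i\in[m]$,

$$\mathbb E\|x^k-x^{*,k}\|\le\Big(\|x^0-x^{*,0}\|-\frac{kB}{2n}\Big)_++C\varepsilon B,\qquad \mathbb E[Q_i^k]\le C(n+wk).\tag{7}$$

*Proof:* *Gradient estimate.* The averages of the $H+1$ families telescope to $F^k(y^t)$. For $\ell<H$, the speed limit gives $\|y^{t_\ell}-y^{t_{\ell+1}}\|\le2^\ell\delta$, so level $\ell$ has spread at most $2^{\ell+1}L\delta$. By Lemma 2 and $\kappa2^H\le z$, its error has $L^4$ norm at most

$$C\,2^\ell L\delta/\sqrt{s_\ell}\le C\mu\delta\,2^{-(H-\ell)/4}.$$

Level $H$ is exact if $w>\kappa$. Otherwise its error has $L^4$ norm at most $CM/z=C\mu\delta$. Minkowski's inequality gives

$$\mathbb E[\eta_t^4]\le C\delta^4.\tag{8}$$

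*Tracking error.* Fix $k$, let $T=\lfloor\nu k\rfloor$, and put

$$W_j=\sum_{t=T-j}^{T-1}(X_t+3/8),\qquad0\le j\le T.$$

Step $t$ is performed at stage $\lceil(t+1)/\nu\rceil$, and $B/n=\nu\delta/4$. By Lemma 1, the NE travels at most $(T-t)\delta/4$ between that step and stage $k$.

Iterating (6) bounds $\|x^k-x^{*,k}\|$ by the largest of the quantities

$$9\eta_{T-1-j}-\frac{j\delta}8+\delta W_j+\frac{13\delta}4,\qquad0\le j<T,$$

and

$$\|x^0-x^{*,0}\|+\frac{kB}n-\frac{3T\delta}8+\delta W_T.$$

Since $T\ge\nu k-1$, it follows that

$$\|x^k-x^{*,k}\|\le\Big(\|x^0-x^{*,0}\|-\frac{kB}{2n}\Big)_++4\delta+\sum_{j<T}\Big(9\eta_{T-1-j}-\frac{j\delta}8\Big)_++\delta\sum_{j\le T}(W_j)_+.$$

By (8) and the inequality $(a-b)_+\le a^4/b^3$ for $a\ge0$, $b>0$, the $j$-th term of the first sum has mean at most $C\delta(1+j)^{-3}$. The increments of $W_j$ are bounded and have conditional means at most $-1/8$. The Azuma–Hoeffding inequality therefore gives $\mathbb E(W_j)_+\le Cje^{-cj}$. Both series converge, which proves the first bound in (7).

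*Evaluations.* Geometric summation, with $2^H>z/(2\kappa)$, gives

$$\sum_\ell s_\ell2^{-\ell}\le C\kappa z,\qquad\sum_\ell s_\ell\le Cz^2,\qquad\sum_\ell s_\ell^{3/2}\le Cz^3.$$

The first start of all levels costs at most $Cn$. Later starts of polls in steps 1 and 2, together with the inner loops, cost on average $C\kappa z$ per step. Per stage, this is

$$C\nu\kappa z\le Cz^2\max\{\kappa,w\}/n\le Cw,$$

because $z\le z_1$.

By Lemma 2, maintaining the polls costs $Cz_1^2/n\le Cw$ per stage in (E) and (N), and $Cz_2^3/n\le Cw$ per stage in (S). Finally, if $w>\kappa$, the censuses cost $C(\nu n2^{-H}+1)\le Cw$ per stage. The proof is completed. ■

We now construct the games used for the lower bounds. Let $\kappa\ge4$. By rescaling strategies and costs, take $\mu=1/2$, $L=\kappa/2$ and $M=2$, so that $B=4$.

Let $\Omega=\mathbb R^m$. Each cluster $i\ge2$ consists of $n$ permanent players with cost $x_i^2/2$. A player of cluster 1 has cost

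$$\tfrac12x_1^2-\int_0^{x_1}\psi(\tau)\,d\tau.$$

Fix an integer $S$ with $\kappa\le S\le n/2$, and set

$$p=\Big\lfloor\frac n{2S}\Big\rfloor,\qquad\Delta=\frac p{2n},\qquad A=\frac{\kappa\Delta}{32}\in\Big[\frac\kappa{256S},1\Big].$$

For $r\in[S]$, define

$$b(\tau)=\min\Big\{A,\frac\kappa4\Big(\frac\Delta4-|\tau|\Big)_+\Big\},\qquad b_r(\tau)=b(\tau-r\Delta)-b\Big(\tau-r\Delta-\frac\Delta2\Big).$$

The function $b_r$ is $\kappa/4$-Lipschitz, has integral zero, and equals $A$ within distance $\Delta/8$ of $r\Delta$. It vanishes outside *site* $r$, the interval $(r\Delta-\Delta/4,\ r\Delta+3\Delta/4)$. The sites are disjoint.

A *neutral* player has $\psi=0$, and a *driver* has $\psi=1$. There are also $N=\lfloor n/2\rfloor$ *carriers*. Carrier $j$ has $\psi=\sum_r\xi_{jr}b_r$, where $\xi$ is an $N\times S$ array with entries in $\{-1,0,1\}$. Let $\sigma_r$ be the sum of column $r$ over the carriers present.

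Cluster 1 has $n$ permanent neutral players and repeats the following cycle, with a new array each time. A replacement means a departure followed by an arrival.

1. The carriers arrive in the order of their rows, followed by $n-N$ neutral players.
2. For $r=1,\dots,S$, a further $p$ of these neutral players are replaced by drivers, after which *visit* $r$ takes place. Unless specified otherwise, the visit is just the last stage of these replacements.
3. All non-permanent players leave, the carriers in reverse order of their rows.

**Lemma 4.** Suppose that $|\sigma_r|\le2n/\kappa$ for all $r$ at all stages. Then Assumptions 1–4 hold. During visit $r$, whenever cluster 1 has $2n$ members,

$$x_1^{*,k}=r\Delta+\frac{A\sigma_r}{2n}.\tag{9}$$

An evaluation of carrier $j$ at site $r$ reveals only $\xi_{jr}$, even if the cost value is also returned. Other evaluations reveal nothing about $\xi$.

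*Proof:* Each gradient depends only on its own cluster's strategy and has Lipschitz constant at most $1+\kappa/4\le L$. Also $|\psi|\le1$. The slope of $F_1^k$ is at least $1-(\kappa/4)(2/\kappa)=1/2$. The assumptions follow.

At visit $r$ there are $rp$ drivers. The point in (9) is within $A/\kappa=\Delta/32$ of $r\Delta$, so $b_r=A$ there and the point is the zero of $F_1^k$. The last claims hold because the $b_r$ have disjoint sites and zero integrals. ■

**Theorem 2.** There are absolute constants $c,c_0,C_0>0$ with the following property. Let $m\ge1$, $n\ge3$, and

$$\kappa\ge4,\qquad n\ge C_0\kappa^2\ln n,\qquad\kappa^3/n\le w\le c_0n.\tag{10}$$

Over games with scalar strategies satisfying Assumptions 1–4, every algorithm with budget $w$ has tracking error at least

(i) $c\varepsilon_1B$ in regimes (E) and (N);

(ii) $c\varepsilon_2B$ in regime (S);

(iii) $cB/(1+w)$ in every regime, if the algorithm is deterministic.

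*Proof:* In each construction below, the cycles have a fixed length of at most $4n$ stages. By the budget condition, infinitely many cycles have at most $5nw$ expected evaluations in cluster 1. It suffices to find, in each such cycle, a stage with the claimed expected error.

We use the standard two-point argument (Tsybakov, 2009). Let $\zeta$ be a fair sign, and suppose that the laws of the observations under $\zeta=\pm1$ have Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, every real function $Y$ of the observations satisfies

$$\mathbb P(\zeta Y\le0)\ge3/8.\tag{11}$$

For adaptive observations, conditional divergences add by the chain rule. Bernoulli laws with parameters $\theta,\theta'$ have divergence at most $(\theta-\theta')^2/(\theta'(1-\theta'))$.

Put $K=10^6$ and $c_0=1/(4K)$. In (i) and (ii), take $S=\lceil\kappa+Kw\rceil$, which is at most $n/2$ for large $C_0$. The array is drawn independently in each cycle, subject to a *safeguard*: if a partial sum $\sum_{j\le l}\xi_{jr}$ exceeds $n/\kappa$ in absolute value, the whole array is replaced by zeros.

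*Part (i).* Put $q=100nw/S$ and $\beta=(40q)^{-1/2}$. By (10),

$$\beta^2\le\frac{2\kappa+Kw}{4000\,nw}\le\kappa^{-2}.$$

Draw independent fair signs $\zeta_r$. Given these, draw independent signs $\xi_{jr}$ with means $\beta\zeta_r$. By Hoeffding's inequality, the safeguard acts with probability at most $2SNe^{-n/(4\kappa^2)}\le1/100$.

This environment is exogenous and satisfies the hypothesis of Lemma 4. Notice gives no information before the visits, since carriers leave only at the end of the cycle.

Some site $r$ receives at most $5nw/S$ evaluations in expectation. It therefore receives more than $q$ with probability at most $1/20$. Consider a modified experiment without the safeguard, in which the algorithm is stopped, with output zero, before it exceeds $q$ evaluations at site $r$. The two experiments coincide with probability at least $0.94$.

In the modified experiment, each newly revealed entry of column $r$ contributes at most $5\beta^2$ to the divergence between $\zeta_r=1$ and $\zeta_r=-1$. The total is at most $5\beta^2q=1/8$. By (11), at visit $r$ we have $\zeta_r(x_1^k-r\Delta)\le0$ with probability at least $3/8$. Moreover, Chebyshev's inequality gives

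$$\mathbb P(\zeta_r\sigma_r<\beta N/2)\le\frac4{\beta^2N}\le\frac{48000}K<\frac1{20}.$$

By (9), with probability greater than $1/4$ the error in the actual experiment is at least

$$\frac{A\beta N}{4n}\ge\frac{c\kappa}{\sqrt{nwS}}\ge c\varepsilon_1.$$

*Part (ii).* If $w\ge\sqrt n$, then $\varepsilon_2=\varepsilon_1$ and the environment of part (i) applies. Let $w<\sqrt n$. Both $\kappa$ and $w$ are at most $(nw)^{1/3}$, so $S\le(K+2)(nw)^{1/3}$. Define

$$c_1=\frac1{10(K+2)},\qquad d=\Big\lfloor\frac{c_1n}{(nw)^{1/3}}\Big\rfloor,\qquad R=\Big\lfloor\frac n{10Sd}\Big\rfloor.$$

For large $C_0$ we have $d\ge1$. Also $R\ge1$, and hence $R\ge n/(20Sd)$.

Draw the entries of $\xi$ as independent fair signs. To *erase* entry $(j,r)$, replace carrier $j$ by a newcomer with the same row, except that $\xi_{jr}$ becomes zero. The newcomer is again called carrier $j$. An entry is *hidden* if it has been neither revealed nor erased.

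Visit $r$ now consists of $R$ rounds. In each round, the environment draws a fair sign $\zeta$ and performs $d$ successive erasures. Each erased entry is chosen uniformly among the currently hidden entries of column $r$ with sign $\zeta$. If there is none, a carrier is replaced by an identical copy. Because departures are silent, an entry cannot be queried once it has been chosen.

At all stages,

$$|\sigma_r|\le n/\kappa+Rd+1\le2n/\kappa,$$

so Lemma 4 applies. As before, the safeguard acts with probability at most $1/100$.

For each of the $SR$ rounds, let $Q$ count the evaluations at its site during the whole cycle, and let $Q'$ count the evaluations in cluster 1 during the round. The average over rounds of $\mathbb E[SQ+SRQ']$ is at most $10nw$. We can thus fix a round, at some site $r$, with

$$\mathbb E[Q]\le10n/K,\qquad\mathbb E[Q']\le200wd.$$

Modify the experiment by removing the safeguard and stopping the algorithm, with output zero, before $Q$ exceeds $n/40$ or $Q'$ exceeds $4000wd$. By Markov's inequality, the two experiments coincide with probability at least $0.93$.

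In the modified experiment, condition on the initial number of positive entries in column $r$, the other columns, the signs of all earlier rounds, and the algorithm's random choices. With probability at least $0.99$, column $r$ starts with at least $n/5$ entries of each sign. Assume this holds. At most $n/40$ entries are revealed and at most $Rd\le n/40$ are erased, so at least $3n/20$ hidden entries of each sign always remain.

Given also the sign $\zeta$ of the chosen round and the observations so far, the number of hidden entries of each sign is determined. We claim that their arrangement is uniform. This holds initially and is preserved when an entry is revealed. At an erasure, each pair consisting of an erased position and a remaining arrangement arises from exactly one previous arrangement, and all such pairs are equally likely. The claim follows by induction. It also follows that the erased position is uniform among the hidden positions, whatever $\zeta$ is.

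Consequently, only entries of column $r$ newly revealed during the chosen round carry information about $\zeta$. Under either value of $\zeta$, such an entry is positive with conditional probability in $[0.3,0.7]$. The two probabilities differ by at most $10d/(3n)$. Each such observation contributes at most $53d^2/n^2$ to the divergence, and the total is at most

$$4000wd\cdot\frac{53d^2}{n^2}\le212000\,c_1^3<\frac18.$$

Let $\bar x$ be the right-hand side of (9) at the start of the round, which is fixed by the conditioning. At the end of the round it has become $\bar x-\zeta Ad/(2n)$. Apply (11) to $Y=\bar x-x_1^k$. In the actual experiment, with probability at least $0.99\cdot3/8-0.07>1/4$, the error is at least

$$\frac{Ad}{2n}\ge\frac{c\kappa}{S(nw)^{1/3}}\ge c\varepsilon_2.$$

*Part (iii).* Use the construction with $\kappa$ replaced by $4$ and $S=\lceil4+40w\rceil$. Lemma 4 then applies to every array of signs, so no safeguard is needed.

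Until the output at visit $r$ has been produced, answer all evaluations at site $r$ as if the queried entry were $+1$. Then give all unrevealed entries of column $r$ a common sign, chosen to maximize the error. By (9), the error is at least $A/(2n)$ times the number of these entries.

Since the algorithm is deterministic, it behaves identically when the resulting arrays are fixed in advance. The environment is therefore exogenous. In a cycle with at most $5nw$ evaluations, some site receives at most $n/8$ of them, leaving at least $n/4$ unrevealed entries. The error at its visit is at least $A/8\ge c/(1+w)$. The proof is completed. ■

**Corollary 1.** Let Assumptions 1–5 hold, with $\kappa\ge4$ and $n\ge C_0\kappa^2\ln n$ for a sufficiently large absolute constant $C_0$.

(a) For $C\kappa^3/n\le w\le c_0n$, the optimal tracking error with budget $w$ is $\Theta(\varepsilon_1B)$ in (E) and (N), and $\Theta(\varepsilon_2B)$ in (S).

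(b) In all three regimes, the budget needed for tracking error $B/n$ is $\Theta(\kappa\sqrt n)$. Deterministic algorithms need a budget of at least $cn$.

*Proof:* For (a), apply Theorem 1 with $w/C$ in place of $w$, which changes $\varepsilon$ by a constant factor, and compare with Theorem 2. For (b), apply Theorem 1 with a large multiple of $\kappa\sqrt n$. Then apply Theorem 2 with a small multiple of $\kappa\sqrt n$, and with a small multiple of $n$ in the deterministic case. ■

*Remark 3.* The exponent $4/3$ has a simple explanation. Take $\kappa$ and $B$ of order one. A census is affordable every $n/w$ stages, during which the NE moves by $1/w$. The resulting gradient increments must be sampled. Silent departures can make a sample of size $s$ obsolete within $n/\sqrt s$ stages, so the budget supports only $s=(nw)^{2/3}$. The error is then $w^{-1}s^{-1/2}=n^{-1/3}w^{-4/3}$.

*Remark 4.* Several ingredients are known. The telescoping estimator follows multilevel Monte Carlo (Heinrich and Sindambiwe, 1999) and nested variance reduction (Zhou et al., 2018). The inner loop is a variance-reduced iteration as in Palaniappan and Bach (2016), and the poll in (E) adapts reservoir sampling (Vitter, 1985). The upper bound $(nw)^{-1/3}$ is the usual stochastic tracking rate (Cutler et al., 2023). Random bumps are standard in lower bounds for integration, and separations between adaptive and oblivious inputs are known for other dynamic problems (Beimel et al., 2022; Bateni et al., 2023). The contribution here is the tight trade-off (1), including the erasure argument for silent departures.

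*Remark 5.* Once their update times are fixed, the algorithms of Sun et al. (2026) and Lei et al. (2026) are deterministic. By Theorem 2(iii), no deterministic refinement of such schemes can reach error $B/n$ in the present model with $o(n)$ evaluations per change, under the conditions of Corollary 1.

## 4. AN EXAMPLE

This section illustrates the bounds analytically; no simulation is reported. Consider a Cournot game in which $m$ enterprises open and close subsidiaries. Subsidiary $j$ of enterprise $i$ has cost

$$f_{ij}(x)=\phi_{ij}(x_i)-x_i\Big(a_i-\gamma\sum_{l=1}^mx_l\Big),\qquad x_i\in[0,30],$$

where $\gamma>0$, $0<\underline\phi\le\phi_{ij}''\le\overline\phi$, and marginal costs within an enterprise differ by at most $M_0$. Assumptions 1–3 hold with

$$\mu=\underline\phi+\gamma,\qquad L=\overline\phi+(m+1)\gamma,\qquad M=\sqrt m\,M_0.$$

For fixed $\kappa\ge4$ and large $n$, under Assumptions 4 and 5, the required budgets are as follows.

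| Target error | Deterministic | Regime (S) | Regimes (E), (N) |
|---|---|---|---|
| $B/n$ | $\Omega(n)$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/2})$ |
| $B/n^{1/2}$ | $\Omega(n^{1/2})$ | $\Theta(n^{1/8})$ | $\Theta(1)$ |
| $B/n^{1/3}$ | $\Omega(n^{1/3})$ | $\Theta(1)$ | $\Theta(n^{-1/3})$ |

The upper bounds apply to every such Cournot game. The lower bounds are worst-case statements over Assumptions 1–4, and additional structure can reduce the cost. For example, if all $\phi_{ij}$ are known to be quadratic and the prices are known, two evaluations identify a newcomer's gradient.

## 5. CONCLUSION

This paper determined, up to absolute constants, the optimal trade-off between gradient evaluations and NE tracking error in strongly monotone open multi-cluster games. The result holds under Assumptions 1–5 in the parameter range of Corollary 1. Tracking to within the influence of one player costs $\Theta(\kappa\sqrt n)$ evaluations per cluster and per change, and randomization is necessary for any budget $o(n)$. At coarser accuracies, silent adaptive departures can be polynomially more expensive than announced ones.

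The constants have not been optimized. It remains open to find the optimal rate when departures may depend on the published strategies but not on who was queried, and when membership can change during a poll.
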